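# A Short Proof of the Worst-Case Theorems for the Multi-Depot Rural Postman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper revisits the worst-case analysis of the Multi-Depot Rural Postman Problem by Fernández, Laporte and Rodríguez-Pereira, in which the depots lie in distinct components of the required edges. Their three theorems compare the problem with its single-depot and clustered versions. We derive all three, tightness included, from one minimality argument and one family of cycles. The proof holds whether or not a route may pass through other depots. We also show that their binary formulation, as stated in their 2017 manuscript, can have a value below the true optimum when there are four depots.

**Key words:** Arc routing; multiple depots; rural postman problem; worst-case ratio; edge doubling.

## 1 Introduction

The aim of this paper is to simplify the worst-case analysis of the Multi-Depot Rural Postman Problem (MDRPP) given by Fernández, Laporte and Rodríguez-Pereira [3]. In the Rural Postman Problem (RPP) [5], one closed walk must cover a set of required edges. In the MDRPP, each depot sends out one such walk and the walks share the task. In the clustered version, MDRPP$_C$, no connected component of required edges may be split between depots.

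The three theorems of [3] describe how the optimal values of these problems relate. Several depots can save an unbounded factor, they can lose at most a factor of two, and clustering can also lose at most a factor of two. Both factors of two are best possible. All numbering and statements quoted from [3] refer to the manuscript dated May 15, 2017.

The only earlier proofs we know are those of [3]. Each factor of two is obtained there by doubling an optimal solution and then removing edges, with a separate removal procedure for each theorem. Such a procedure has to keep the degrees even and every required edge attached to a depot, while dividing the edges into routes. Three different graphs serve as examples. We keep the doubling idea, but remove edges *before* doubling. Parity then needs no attention, and a minimal choice replaces both procedures. This order is familiar from the multi-depot traveling salesman problem, where one doubles a forest having one depot per tree; see Cerdeira [1], Rathinam, Sengupta and Darbha [6], and the account in [2]. Our lemma carries that device over to required edges.

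The contributions are as follows: *i)* a single short lemma gives both factors of two, without using the optimality conditions of [3]; *ii)* a single family of cycles gives all three examples; *iii)* the same cycles identify the exact worst loss relative to the RPP for each number of depots. The other central claim of [3] is the validity of a binary formulation (Proposition 3.1 there). It cannot be proved as stated, and we give a counterexample with four depots.

Section 2 contains the definitions and the complete proof of the three theorems. Section 3, on which that proof does not depend, discusses the formulation. Conclusions follow in Section 4.

## 2 Formal definition and properties

We work under the assumptions of [3]. Let $G=(V,E)$ be a connected undirected graph with costs $c\ge 0$, required edges $R\subseteq E$, and a non-empty set of depots $D\subset V$. The components of $(V,R)$ are the *required components*. Every vertex is incident with a required edge, each required component contains at most one depot, and no edge joins two depots. The graph is *completed*: all other pairs of vertices not joined by a required edge are joined by an unrequired edge whose cost is their shortest-path distance. We write $f(A)=\sum_{e\in A}f_e$.

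A *route* from a depot is a closed walk through that depot with at least one edge. Its cost counts every traversal. The three optimal values are:

- $z^*(RPP)$, the least cost of one closed walk in $G$ that traverses all of $R$;
- $z^*(MDRPP)$, the least cost of a set of routes, one from each depot, that together traverse all of $R$;
- $z^*(MDRPP_C)$, the same minimum when each required component must be traversed entirely by one route. As in the proof of Theorem 2.3 of [3], a component containing a depot is served from that depot.

Clearly $z^*(MDRPP)\le z^*(MDRPP_C)$. Ratios are taken only when the denominator is positive.

One may either allow a route to visit other depots (*free routes*) or forbid it (*strict routes*). Sections 2.1 and 2.2 cover both conventions at once, because the multi-depot solutions built there are strict and the lower bounds hold for free routes.

### 2.1 A doubling bound

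**Lemma 2.1** $\;z^*(MDRPP_C)\le 2\min\{z^*(RPP),\,z^*(MDRPP)\}$.

**Proof:** The edge set of an optimal RPP or MDRPP solution contains $R$ and connects every vertex to a depot. Let $A$ be a minimal subset of it with these two properties.

Suppose that a simple path in $A$ joins two depots. They lie in different required components, so the path contains an unrequired edge. After deleting this edge, both of its ends are still connected to a depot, and hence so is every vertex. This contradicts minimality.

Each component of $(V,A)$ therefore has exactly one depot, and it contains whole required components. Double its edges and take an Euler tour from its depot. These tours form a clustered solution of cost $2c(A)$, which is at most twice the cost of the initial solution. ■

### 2.2 Worst-case analysis

For $p\ge2$ and $t\ge0$, let $C(p,t)$ be the cycle on $4p$ vertices made of the segments

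$$s_i\overset{0}{\text{------}}u_i\overset{1}{\text{------}}v_i\overset{1}{\text{------}}w_i\overset{t}{\cdots\cdots}s_{i+1}\qquad(i=1,\dots,p;\ \ s_{p+1}=s_1).$$

The labels are costs. The solid edges are required and the dotted ones are not, so $c(R)=2p$. Once the depots are chosen, we complete the graph with shortest-path chords. Every edge of the cycle is itself a shortest path, because its cost occurs again elsewhere on the cycle. For lower bounds we replace each chord by a path it represents, and so regard all routes as closed walks on the cycle.

**Theorem 2.1** *The ratio $z^*(RPP)/z^*(MDRPP)$ is unbounded.*

**Proof:** Take $C(2,t)$ with depots $s_1,s_2$. An RPP solution must use a dotted edge, so it costs at least $t$. Doubling $R$ gives an MDRPP solution of cost 8. Let $t\to\infty$. ■

**Theorem 2.2** *Every instance satisfies $z^*(RPP)/z^*(MDRPP)\ge 1/2$, and the ratio can be arbitrarily close to $1/2$.*

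**Proof:** Lemma 2.1 gives $z^*(MDRPP)\le z^*(MDRPP_C)\le2z^*(RPP)$.

Now take $C(p,0)$ with depots $v_1,\dots,v_p$. Going once around the cycle gives $z^*(RPP)=2p$. Consider any MDRPP solution. If some route uses every edge of the cycle, it costs at least $2p$, and each of the other $p-1$ routes pays at least 2 to leave and re-enter its depot. Otherwise each route is a closed walk on a path and traverses each of its edges at least twice, so the total is at least $2c(R)=4p$. In both cases the cost is at least $4p-2$, and $2p/(4p-2)\to1/2$. ■

**Theorem 2.3** *Every instance satisfies $z^*(MDRPP_C)/z^*(MDRPP)\le2$, and equality can occur.*

**Proof:** The bound is part of Lemma 2.1.

Now take $C(p,0)$ with depots $s_1,\dots,s_p$. In a clustered solution, the route from $s_i$ must reach $w_i$, at distance 2, and return. Thus $z^*(MDRPP_C)\ge4p$. On the other hand, the route

$$(s_1,\,u_1,v_1,w_1,\,u_2,v_2,w_2,\,\dots,\,u_p,v_p,w_p,\,s_1)$$

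and the zero-cost routes $(s_i,u_i,s_i)$, $i\ge2$, form an MDRPP solution of cost $2p$. ■

This completes the proof of Theorems 2.1–2.3 of [3].

**Remark 2.1** Zero costs are only a convenience. If those on the cycle are raised to $\varepsilon>0$, the lower bounds remain true and each solution exhibited above costs at most $4p\varepsilon$ more. Both bounds are thus asymptotically tight for positive costs as well. The examples also respect the rule that no edge joins two depots, whereas the graph used for Theorem 2.2 in [3] has such edges.

### 2.3 A fixed number of depots

The example in Theorem 2.2 is extremal for every $p$.

**Proposition 2.1** *Among instances with exactly $p\ge2$ depots, the largest value of $z^*(MDRPP)/z^*(RPP)$ is $2$ for strict routes and $2-1/p$ for free routes.*

**Proof:** Consider $C(p,0)$ with depots $v_1,\dots,v_p$. With strict routes, only the route from $v_i$ can serve the two required edges at $v_i$. It visits $u_i$ and $w_i$, which are at distance 2, so it costs at least 4. The ratio is thus at least $4p/2p=2$, and Theorem 2.2 gives the matching upper bound.

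With free routes, the same instance has ratio at least $(4p-2)/2p=2-1/p$. For the upper bound, take any instance and let $\mu_d$ be the least cost of an edge at depot $d$. An optimal RPP walk enters and leaves every depot, and no edge joins two depots, so $\sum_{d\in D}2\mu_d\le z^*(RPP)$. Assign this walk to a depot with largest $\mu_d$. From every other depot, go out and back along a cheapest edge. These additional routes cost at most $(1-1/p)z^*(RPP)$. ■

The constant $2-1/p$ also occurs in a different comparison, as the approximation ratio of Christofides' heuristic for the traveling salesman problem with $p$ depots [7].

## 3 Mathematical programming formulation

Let $\delta(S)$ be the set of edges with exactly one end in $S$. The formulation (1)–(9) of [3] has binary variables $x_e$ and $y_e$ for the first and second traversals of $e$. The variables $y_e$ exist only on a prescribed edge set, and we put $y_e=0$ elsewhere. It minimizes $\sum_e c_e(x_e+y_e)$ subject to $y\le x$, $x_e=1$ for $e\in R$, and

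$$(x+y)(\delta(d))\ge2\qquad d\in D,\tag{1}$$

$$(x+y)(\delta(S))\ge2\qquad \emptyset\ne S\subseteq V\setminus D,\tag{2}$$

$$(x-y)(\delta(S)\setminus H)+y(H)\ge x(H)-|H|+1\qquad S\subset V,\ H\subseteq\delta(S),\ |H|\text{ odd},\tag{3}$$

$$(x-y)(Q)+y(H)\ge x(H)-|H|+|D'|.\tag{4}$$

The *depot inequalities* (4) range over $S\subseteq V\setminus D$, over $D'\subseteq D$ with $|D'|\ge2$, and over sets $H_i\subseteq\delta(S)\cap\delta(d_i)$ of odd size, one for each $d_i\in D'$. In them, $H=\bigcup_iH_i$ and $Q=\delta(S)\setminus(H\cup\delta(D\setminus D'))$.

The proof of Proposition 3.1 in [3] argues that every solution of this system decomposes into routes. It asserts that the interior $S$ of a path between two depots yields a violated inequality (4). However, other edges of the solution may leave $S$ and make the inequality hold. Our counterexample adapts the well-known $K_{2,3}$ example showing that the cut condition does not guarantee a multicommodity flow; see Okamura and Seymour [4].

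**Proposition 3.1** *There is an instance with four depots for which the formulation has a solution of cost 14, while $z^*(MDRPP)>14$ for both free and strict routes.*

**Proof:** In the complete graph $K_5$ on $\{1,\dots,5\}$, mark the edge $(1,2)$ and the three edges of the triangle on $\{3,4,5\}$. Make the six unmarked edges required, with cost 1. Subdivide the $i$-th marked edge into a path of four edges whose middle vertex is a depot $d_i$. The two edges at $d_i$ are required and cost 1. The two *outer* edges are unrequired and cost 0. Call this graph $N$, and complete it to obtain $G$. Let $x$ be the incidence vector of the edges of $N$, and let $y=0$. The cost is $c(R)=14$.

*The constraints hold.* The graph $N$ is connected and has even degrees, so each of its proper cuts has positive even size. This gives (1) and (2). It also gives (3), which for $y=0$ says that the odd set $H$ differs from $\delta(S)\cap E(N)$.

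For (4), let $N_i=\delta(S)\cap\delta(d_i)\cap E(N)$, and let $q$ count the edges of $\delta(S)\cap E(N)$ that meet no depot. The inequality becomes

$$q+\sum_{d_i\in D'}|N_i\,\triangle\,H_i|\ge|D'|.$$

It suffices to assign distinct edges counted by $q$ to the depots with $N_i=H_i$. Such a depot has $|N_i|=1$. If an outer edge of its path lies in $\delta(S)$, assign that edge. Otherwise exactly one edge of its path lies in $\delta(S)$, so its marked edge crosses the cut of $K_5$ defined by $S\cap\{1,\dots,5\}$. A non-empty cut of $K_5$ has either four edges, of which at most two are marked, or six edges, of which at most three are marked. The remaining depots can therefore be assigned distinct unmarked edges of the cut.

*No set of routes costs 14.* Suppose that one does, and expand its chords into paths of $N$. Every required edge is then traversed exactly once in total. The route from $d_i$ uses both edges at $d_i$, so no other route visits $d_i$. To close up, this route must join the ends of its marked edge through unmarked edges, and it needs at least two of them. The four routes thus need eight unmarked edges, but there are only six. ■

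With two depots, the decomposition claimed in [3] does hold.

**Proposition 3.2** *If $D=\{d_1,d_2\}$, every solution $(x,y)$ of the formulation decomposes into two strict routes, one from each depot.*

**Proof:** Let $X$ be the multigraph with $x_e+y_e$ copies of each edge $e$, and let $O$ be the set of edges with exactly one copy. All degrees in $X$ are even, since at a vertex $v$ of odd degree, (3) with $S=\{v\}$ and $H=\delta(v)\cap O$ would read $0\ge1$.

Let $S$ be the vertex set of a component of $X-D$, and put $H_i=\delta(S)\cap\delta(d_i)\cap O$. The sum $|H_1|+|H_2|$ is even. If both terms were odd, (4) would read $0\ge2$. Hence $X$ has an even number of edges between $d_1$ and $S$. Pair them, and close each pair into a cycle by a path of $X$ inside $S$.

The symmetric difference of these cycles, over all $S$, is a subgraph with even degrees that contains every edge at $d_1$ and none at $d_2$. Its complement in $X$ also has even degrees. Euler tours of the components of these two subgraphs partition the edges of $X$ into one strict route from each depot, non-empty by (1), and some closed walks without a depot. By (2), as long as any of the latter remain, one of them shares a vertex with a route and can be inserted into it. ■

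We make no claim about three depots, or about whether the formulation always admits an optimal MDRPP solution when there are two.

## 4 Conclusions

The worst-case theorems of [3] follow from doubling a minimal edge set that contains the required edges and connects them to the depots. One family of cycles, with suitable depots and one variable cost, shows that the savings are unbounded and that both factors of two are sharp. These theorems are independent of the binary formulation of [3], whose solutions always decompose into routes with two depots but need not do so with four.
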